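# The complexity of approximating any Pareto singular vector or value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbarino, Gillis and Sossa proved that globally minimizing $\langle u,Av\rangle$ over nonnegative unit vectors is NP-hard. We show that much weaker tasks are already hard. Let $A$ be a rational $n\times n$ matrix and fix $\varepsilon\in(0,1/4)$. Finding a vector whose cosine with the left vector of some *local* minimizer is at least $n^{-1/2+\varepsilon}$ is NP-hard under Turing reductions, whereas the all-ones vector always achieves $n^{-1/2}$. If *any* critical pair is accepted, achieving cosine $n^{-1/4+\varepsilon}$ is CLS-complete, and the exponent $1/4$ is optimal for many-one reductions unless CLS = FP. For matrices with entries $\pm1$, computing polynomially many bits of any one Pareto singular value is CLS-complete, and computing the value of any local minimizer within additive error one is NP-hard. We deduce analogous hardness results for critical angles between polyhedral cones.

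**Keywords.** Pareto singular values, critical angles, local minimizers, CLS, list decoding.

**AMS subject classification.** 15A18, 68Q17, 90C26, 90C33.

## 1 Introduction

A classical singular triple of a matrix can be approximated to high accuracy in polynomial time. This paper asks how much of this survives under conic constraints. Given a matrix $A$ and closed convex cones $P,Q$, Seeger and Sossa [17] considered the problem
$$\mathrm{SV}(A,P,Q):\qquad \min\ \langle u,Av\rangle\quad\text{s.t.}\quad u\in P,\ v\in Q,\ \|u\|=\|v\|=1 .$$
A feasible pair $(u,v)$ is *critical* if, for some $\sigma\in\mathbb R$,
$$u\perp Av-\sigma u\in P^*,\qquad v\perp A^\top u-\sigma v\in Q^*,$$
where $P^*,Q^*$ are the dual cones. Then $\sigma=\langle u,Av\rangle$, and we call $(\sigma,u,v)$ a *critical triple*. Every local minimizer is critical.

The choice $A=I$ gives the maximal angle problem $\mathrm{MA}(P,Q)$. Two nonnegative orthants give the Pareto problem $\mathrm{PSV}(A)$, whose critical values are the *Pareto singular values* of $A$. We denote the least of them by $\lambda^*(A)$.

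Building on [11], Barbarino, Gillis and Sossa proved that these three problems are NP-hard [3, Theorem 2, Corollaries 1 and 2]. Their theorem concerns exact global solutions, and they left approximate versions open [3, Remark 1]. It does not cover local minimizers, nor the critical pairs sought by their heuristics.

The closest results on local solutions deal with quadratic programs over polytopes. Ahmadi and Zhang [1] showed that approaching a local minimizer is NP-hard. Finding a KKT point is complete for CLS $=$ PPAD $\cap$ PLS, the class that captures gradient descent [8]. This was proved for the box by Fearnley, Goldberg, Hollender and Savani [9], and for the simplex by Ghosh and Hollender [10]. It was recently extended to bilinear objectives [2] and to coefficients written in unary [7]. These CLS-hardness results require a point that nearly satisfies the optimality conditions. We require only a direction that may be almost orthogonal to a solution, or a critical value with no point attached.

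**Contribution and outline of the paper.** We prove the following for $\mathrm{PSV}(A)$, with $A$ symmetric of order $n$ and $\varepsilon\in(0,1/4)$ fixed.

| Required output | Entries of $A$ | Any local minimizer | Any critical pair |
|---|---|---|---|
| A direction | rational, in binary | NP-hard for cosine $n^{-1/2+\varepsilon}$ | CLS-complete for cosine $n^{-1/4+\varepsilon}$ |
| The value alone | $\pm1$ | NP-hard for error $1$ | CLS-complete for error $2^{-k}$, $k$ in unary |

Section 2 collects the tools. Section 3 contains the main results, Theorems 3 and 4, and explains in what sense their exponents are optimal. Section 4 treats values, Section 5 membership in CLS, and Section 6 critical angles.

**Notation.** We write $\Delta_d$ for the unit simplex of $\mathbb R^d$, $\mathbf 1$ and $J$ for the all-ones vector and matrix, $\mathbf 1_S$ for the indicator of $S$, and $x_+$ for the positive part of $x$. The vector $x_Z$ is obtained from $x$ by setting the entries outside $Z$ to zero. The *correlation* of $x\neq0$ with a unit vector $u$ is $\langle x,u\rangle/\|x\|$.

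NP-hardness refers to deterministic polynomial-time Turing reductions. CLS-hardness refers to many-one reductions, which make a single query. We call a task CLS-complete if it is many-one equivalent to a complete problem of CLS; its answers need not be efficiently verifiable.

## 2 Preliminaries

### 2.1 Known results

Our CLS-hardness proofs start from the following problem.

**Theorem 1.** [10, Theorem 3] *Given a symmetric $B\in\mathbb Z^{d\times d}$, it is CLS-hard to find a KKT point of $f(y)=\frac12\langle y,By\rangle$ on $\Delta_d$.*

For nonempty $S\subseteq[d]$, the polytope
$$Y_S=\{y\in\Delta_d:\ y_i=0\ (i\notin S),\quad (By)_i\le (By)_j\ (i\in S,\ j\in[d])\}$$
consists of KKT points. By the standard size and sensitivity bounds for linear systems [16, Chapter 10], we can compute a power of two $C\ge d\max(1,\max|B_{ij}|)$, of polynomial bit size, with the following properties for all $S$.

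- **(C1)** If $y\in\Delta_d$ violates the other constraints of $Y_S$ by at most $t\le1/C$, then $Y_S$ contains a point at distance at most $Ct$ from $y$.
- **(C2)** If $y$ is a vertex of $Y_S$, then $f(y)$ and the $y_i$ are fractions with denominators at most $C$.

We also use list decoding of Reed–Solomon codes.

**Theorem 2.** [12] *Given a prime $q$, an integer $d$ and $k$ distinct points of $\mathbb F_q^2$, one can list in time polynomial in $k,d,q$ all polynomials of degree less than $d$ whose graph contains more than $\sqrt{dk}$ of these points.*

For $S\subseteq[d]$ and $a\in\{0,\dots,q-1\}$, let
$$p_S(X)=\sum_{i\in S}X^{i-1},\qquad \xi_a(y)=\sum_{i=1}^d(a^{i-1}\bmod q)\,y_i .$$
The linear form $\xi_a$ maps $[0,1]^d$ into $[0,dq]$, and $\xi_a(\mathbf 1_S)\equiv p_S(a)\pmod q$.

### 2.2 Removing spurious local minimizers

**Lemma 1.** *If $A$ is symmetric negative definite, then every critical triple of $\mathrm{PSV}(A)$ has $\sigma<0$ and $u=v$.*

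*Proof.* The vectors $a=Av-\sigma u$ and $b=Au-\sigma v$ are nonnegative. From $\langle a,v\rangle\ge0$ we get $\sigma\langle u,v\rangle\le\langle Av,v\rangle<0$, so $\sigma<0$. Moreover,
$$-\langle (A+\sigma I)(u-v),u-v\rangle=\langle a-b,u-v\rangle=-\langle a,v\rangle-\langle b,u\rangle\le0,$$
which forces $u=v$. ∎

**Lemma 2.** *Let $A$ be a symmetric negative definite integer matrix and let $p>\|A\|_F$ be an integer. Every local minimizer of $\mathrm{PSV}(pA\oplus(p+1)A)$ has the form $(0\oplus u,0\oplus u)$, where $(u,u)$ is critical for $A$ and*
$$\langle u,Au\rangle\le\lambda^*(A)+\|A\|_F/p .$$
*For a suitable $p$, computable in polynomial time, all these local minimizers are global.*

*Proof.* By Lemma 1, a Pareto singular value of $A$ is an eigenvalue of a principal submatrix. It is therefore a nonzero algebraic integer whose conjugates have modulus at most $\|A\|_F$.

Again by Lemma 1, a local minimizer of the direct sum has the form $(w,w)$. Let $\sigma$ be its value. If both blocks of $w$ were nonzero, then $\sigma=p\sigma_1=(p+1)\sigma_2$ for Pareto singular values $\sigma_1,\sigma_2$ of $A$. Hence $\sigma_2/p=\sigma_1-\sigma_2$ would be a nonzero algebraic integer with all conjugates of modulus less than one, which is impossible. So $w$ is supported on one block.

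Let $w^*$ be an optimal vector of the other block, with value $\sigma^*$. The feasible vector $w\cos t+w^*\sin t$ has value $\sigma\cos^2t+\sigma^*\sin^2t$, so $\sigma\le\sigma^*$. Since $p\lambda^*(A)>(p+1)\lambda^*(A)$, we must have $w=0\oplus u$ with $(p+1)\langle u,Au\rangle\le p\lambda^*(A)$. This gives the inequality.

Two distinct Pareto singular values of $A$ are roots of a product of two characteristic polynomials. By root separation [4, Chapter 10], they differ by at least $2^{-\mathrm{poly}}$ in the size of $A$. The last claim follows. ∎

## 3 Hardness of approximating singular vectors

We construct matrices whose Pareto singular vectors are close to codewords, so that a weakly correlated vector can still be decoded. Kumar and Sivakumar [14] used list-decodable codes in this way for witnesses of NP problems. Here the encoding has to be enforced by the optimality conditions on the sphere.

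### 3.1 Embedding a fractional program

The next lemma concentrates every singular vector on a prescribed set of variables.

**Lemma 3.** *Let $\Pi=\{x\in\mathbb R^m_+:Ex=b\}$ be a nonempty rational polytope, $g$ a rational polynomial of degree at most two, and $Z\subseteq[m]$ such that $x_Z\ne0$ on $\Pi$. Put $\varphi(x)=g(x)/\|x_Z\|^2$. Given a rational $\delta>0$, one can compute in polynomial time a rational number $c$ and a rational symmetric negative definite matrix $A$ of order $m+2$ with $\lambda^*(A)+c\le\min_\Pi\varphi+\delta$ and the following property. For each critical triple $(\sigma,u,u)$ of $\mathrm{PSV}(A)$, some $x\in\Pi$ satisfies*

1. $\big\|u-(x_Z,0,0)/\|x_Z\|\big\|\le\delta$;
2. $|\sigma+c-\varphi(x)|\le\delta$;
3. $\langle\nabla g(x)-2\varphi(x)x_Z,\ x'-x\rangle\ge-\delta$ *for all* $x'\in\Pi$.

*Proof.* Let $F=[E,-b]$, and let $T$ be symmetric with $g(x)=\langle(x,1),T(x,1)\rangle$. Since $\Pi$ is bounded, the polytope $\Sigma=\{y\in\Delta_{m+1}:Fy=0\}$ consists of the points $(x,1)/(1+\mathbf 1^\top x)$ with $x\in\Pi$. By linear programming, compute a rational $r\in(0,1]$ such that $\|y_Z\|\ge r$ and $y_{m+1}\ge r$ on $\Sigma$. Let $M\ge1$ bound the moduli of the entries of $T$, and set $\Lambda=1+8M/r^2$.

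For a rational $\omega\in(0,r/2]$, let $D$ be diagonal with entries $1$ on $Z$ and $\omega$ elsewhere. Hoffman's error bound gives $K>0$, of polynomial bit size, such that every $y\in\Delta_{m+1}$ with $K\|Fy\|^2\le\Lambda+2M$ is within distance $\omega$ of $\Sigma$. Define
$$R=\begin{pmatrix}D^{-1}(T+KF^\top F)D^{-1}&-\omega D^{-1}\mathbf 1\\-\omega\mathbf 1^\top D^{-1}&\Lambda\end{pmatrix},\qquad A=R-cI,\quad c>\|R\|_F .$$
The constants in $O(\cdot)$ below are computable in polynomial time from $\Pi$ and $g$. They depend on neither $\omega$ nor $K$.

Take a critical triple and put $\lambda=\sigma+c$, so that $0\le u\perp Ru-\lambda u\ge0$. Write $u$ as a positive multiple of $(Dy,\alpha)$. We have $y\neq0$, since otherwise the first block of $Ru-\lambda u$ is negative, so we may take $y\in\Delta_{m+1}$. The last row then gives $\alpha>0$, $\lambda<\Lambda$ and $(\Lambda-\lambda)\alpha=\omega$. The other rows give
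$$0\le y\ \perp\ Ty+KF^\top Fy-\lambda D^2y-\omega\alpha\mathbf 1\ \ge0 .$$
Consequently,
$$\langle Ty-\lambda D^2y,\,y'\rangle\ge\omega\alpha\quad\text{for all }y'\in\Sigma,\tag{1}$$
$$\langle Ty-\lambda D^2y,\,y\rangle+K\|Fy\|^2=\omega\alpha .\tag{2}$$

We first bound $\lambda$ and $\alpha$. If $\lambda\ge0$, then (1) gives $\omega\alpha\le M$. If $\lambda<0$, the same holds because $\alpha<\omega/\Lambda$. By (2), $K\|Fy\|^2\le\Lambda+2M$, so $\|y-\bar y\|\le\omega$ for some $\bar y\in\Sigma$. It follows that $\|Dy\|\ge r/2$ and $\langle D^2y,\bar y\rangle\ge r^2/2$. Now (2) gives $\lambda\ge-8M/r^2$, and (1) with $y'=\bar y$ gives $\lambda\le2M/r^2$. Hence $|\lambda|\le\Lambda-1$ and $\alpha\le\omega$.

Write $\bar y=t(x,1)$ with $x\in\Pi$ and $t\in[r,1]$. Since $(Dy,\alpha)=(\bar y_Z,0)+O(\omega)$, claim 1 holds with error $O(\omega)$.

The vector $h=T\bar y-\lambda\bar y_Z$ differs from $Ty-\lambda D^2y$ by $O(\omega)$. By (1) and (2), $\langle h,y'\rangle\ge-O(\omega)$ on $\Sigma$ and $|\langle h,\bar y\rangle|=O(\omega)$. As $\langle h,\bar y\rangle=\|\bar y_Z\|^2(\varphi(x)-\lambda)$, claim 2 holds with error $O(\omega)$. So does claim 3, because
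$$\langle\nabla g(x)-2\lambda x_Z,x'-x\rangle=\tfrac2t\langle h,(x',1)-(x,1)\rangle\ge-O(\omega).$$

Finally, if $y\in\Sigma$ corresponds to a minimizer of $\varphi$, then $(Dy,0)/\|Dy\|$ has value $\min_\Pi\varphi-c+O(\omega)$. It remains to choose $\omega$ so that all errors are at most $\delta$. ∎

### 3.2 Approximating a local minimizer is NP-hard

The proof recovers one codeword symbol per query, up to a short list. This follows Sivakumar's argument for membership comparable sets [18].

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. Given a symmetric negative definite $A\in\mathbb Z^{n\times n}$, it is NP-hard to find a vector having correlation at least $n^{-1/2+\varepsilon}$ with $u$ for some local minimizer $(u,v)$ of $\mathrm{PSV}(A)$. This holds even under the promise that every local minimizer is global.*

*Proof.* We may assume that $\varepsilon$ is rational. Given a graph $([d],\mathcal E)$, let
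$$g(y)=d\,2^{d+1}-\sum_{i=1}^d(2^d+2^{i-1})y_i+2^{d+1}\sum_{\{i,j\}\in\mathcal E}y_iy_j .$$
On $\{0,1\}^d$, removing an endpoint of a selected edge decreases $g$, and distinct independent sets have distinct values. Thus $g$ has a unique minimizer $\mathbf 1_S$ there, and $S$ is a maximum independent set. Put $g^*=g(\mathbf 1_S)\ge1$. Since $g$ is multilinear with integer coefficients, independent randomized rounding of the coordinates shows that
$$g(y)\ge g^*+\|y-\mathbf 1_S\|_\infty\quad\text{on }[0,1]^d.\tag{3}$$

Choose a prime $q$, polynomially bounded in $d$, with $q^{2\varepsilon}>32d^2$. For each $a\in\{0,\dots,q-1\}$, consider
$$\Pi_a=\Big\{(y,w):\ y\in[0,1]^d,\ (w_0,\dots,w_{dq})\in\Delta_{dq+1},\ \sum_b b\,w_b=\xi_a(y)\Big\},$$
written in standard form with $d$ slack variables. Let $Z$ index $w$. Then $\varphi=g(y)/\|w\|^2$ has minimum $g^*$. Set $n=2dq+4d+6\le8dq$ and $\delta=1/(36n)$. Apply Lemma 3, clear denominators, and apply Lemma 2. This gives a matrix of order $n$ whose local minimizers are all global.

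Let $(u,u)$ be one of them. The associated point of $\Pi_a$ satisfies $\varphi\le g^*+2\delta$. By (3),
$$\|y-\mathbf 1_S\|_\infty\le2\delta,\qquad \max_bw_b\ge\|w\|^2\ge1-2\delta .$$
If $b$ attains this maximum, then both $b$ and $\xi_a(\mathbf 1_S)$ are within $2\delta dq<1/2$ of $\xi_a(y)$. Hence $b=\xi_a(\mathbf 1_S)$. Moreover, $u$ is within $\delta+2\sqrt\delta\le1/(2\sqrt n)$ of the coordinate vector of $w_b$ in the second block.

A valid answer, once normalized, therefore has an entry at least $\frac12n^{-1/2+\varepsilon}$ at this coordinate. It has at most $4n^{1-2\varepsilon}$ entries that large. Collecting the corresponding pairs $(a,b\bmod q)$ over all $a$, we obtain $k\le32dq^{2-2\varepsilon}$ points that include the whole graph of $p_S$. Since $\sqrt{dk}<q$, Theorem 2 lists $p_S$. The largest independent set encoded in the list is a maximum one. ∎

### 3.3 Approximating any critical pair is CLS-hard

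We now have to control saddle points too. They may lie between codewords, where the norm of the encoding changes, and the normalization to the sphere would then disturb the problem being encoded. To avoid this, we copy the *direction* of the encoding into a variable that ranges over an almost perfect ball.

The ball is given by the construction of Ben-Tal and Nemirovski [5]. We need rational data, as in [13], and include the short proof.

**Lemma 4.** *Given $N\ge1$ and a rational $\delta\in(0,1)$, one can compute in time polynomial in $N$ and the size of $\delta$ a rational polytope in standard form with $O(N\log(2N/\delta))$ variables, whose projection $\mathcal Z$ on the first $N$ coordinates satisfies*
$$\{z\ge0:\|z\|=1\}\subseteq\mathcal Z\subseteq\{z\ge0:\ \mathbf 1^\top z\ge1,\ \|z\|^2\le1+\delta\}.$$

*Proof.* The angles $\vartheta_j=2\arctan2^{-j}$ have rational sines and cosines, with $\vartheta_0=\pi/2$ and $\vartheta_{j-1}\le2\vartheta_j$. For a nonnegative triple $(a_0,b_0,r)$, introduce nonnegative variables $a_j,b_j$, $j\in[k]$, subject to
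$$a_j=a_{j-1}\cos\vartheta_j+b_{j-1}\sin\vartheta_j,\qquad b_j\ge|b_{j-1}\cos\vartheta_j-a_{j-1}\sin\vartheta_j|,$$
and to $a_k\le r$, $b_k\le2^{1-k}r$.

The norm of $(a_j,b_j)$ is nondecreasing in $j$, so feasibility implies $a_0^2+b_0^2\le(1+4^{1-k})r^2$. Conversely, suppose $a_0^2+b_0^2\le r^2$ and take each $b_j$ minimal. The norm is then constant and the polar angle of $(a_j,b_j)$ lies in $[0,\vartheta_j]$. Since $\vartheta_k\le2^{1-k}$, the system is feasible.

Impose this system on the triples $(r_{i-1},z_i,r_i)$, $i\in[N]$, with $r_0=0$ and $r_N=1$. Add the constraint $\mathbf 1^\top z\ge1$ and slack variables. All variables are bounded and $\|z\|^2\le(1+4^{1-k})^N$. Every nonnegative unit vector is feasible, with $r_i=\|(z_1,\dots,z_i)\|$. Hence $k=O(\log(2N/\delta))$ suffices. ∎

The reduction uses two further known devices: layers with decreasing weights, as in [9], and many shifted thresholds of which few can be ambiguous, as in [6].

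**Theorem 4.** *Fix $\varepsilon\in(0,1/4)$. Given a symmetric negative definite $A\in\mathbb Q^{n\times n}$, it is CLS-hard to find a vector having correlation at least $n^{-1/4+\varepsilon}$ with $u$ for some critical pair $(u,v)$ of $\mathrm{PSV}(A)$.*

*Proof.* Let $B,f,C$ be as in Section 2.1. Let $q\ge\max(2d,5)$ be a prime, to be chosen large but polynomially bounded in the size of $B$. The indices $a$ and $b$ range over $\{0,\dots,q-1\}$ and $\{0,\dots,dq\}$, respectively. Set $N=q(dq+1)$ and
$$\eta_1=\frac1{2Cq},\qquad\eta_2=\frac{\eta_1^2}{8dq^2},\qquad\eta_3=\frac{\eta_2}8,\qquad\theta_a=(a+1)\eta_1 .$$
Let $\delta=(Cq)^{-c_0}$ for a sufficiently large absolute integer $c_0$. The constants in $O(\delta)$ and $O(\sqrt\delta)$ below are bounded by a fixed power of $Cq$, independent of $c_0$.

*Construction.* Let $\Pi$ be the product polytope, in standard form, with variables
$$y\in\Delta_d,\qquad\beta_a\in[0,1]^d,\qquad w_a\in\Delta_{dq+1},\qquad z=(z_{a,b})\in\mathcal Z,$$
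together with the slack variables and the auxiliary variables of Lemma 4. Define
$$g=C+3+f(y)+\eta_1\sum_{a,i}\beta_{a,i}(\theta_a-y_i)+\eta_2\sum_{a,b}w_{a,b}\big(b^2-2b\,\xi_a(\beta_a)\big)-\eta_3\langle w,z\rangle .$$
On $\Pi$, we have $|f|\le C$, and each of the last three terms has modulus at most one. Let $Z$ index $z$. Since $\|z\|^2\ge1/N$, we get $0\le\varphi\le N(2C+6)$. Lemma 3 gives a matrix $A$ of order $n=O(N\log(Cq))$, so $n\le q^{2+\varepsilon}$ for $q$ large.

Let $(u,u)$ be any critical pair, and consider the associated point of $\Pi$. We apply claim 3 of Lemma 3 to each factor of $\Pi$ in turn.

*The variable $y$.* The sets $S_a=\{i:y_i>\theta_a\}$ are nested, and they are nonempty since $\theta_a\le1/(2C)<1/d$. Thus at most $d$ of them are distinct. The gradient in $y$ is $By$ minus a vector with entries in $[0,1/(2C)]$. Moving all the mass of $i\in S_a$ to $j$ gives
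$$(By)_i-(By)_j\le\frac\delta{\eta_1}+\frac1{2C}\le\frac1C .$$
Also $y_i\le1/C$ for $i\notin S_a$. By (C1), $Y_{S_a}\neq\emptyset$ for every $a$. It therefore suffices to recover one of these sets.

*The variables $\beta_a$.* Call $a$ *clean* if $|y_i-\theta_a|\ge\eta_1/2$ for all $i$. At most $d$ indices are not clean. The derivative of $g$ in $\beta_{a,i}$ is $\eta_1(\theta_a-y_i)$, up to an error of at most $2\eta_2dq^2=\eta_1^2/4$. For clean $a$, it has the sign of $\theta_a-y_i$ and modulus at least $\eta_1^2/4$. Hence $\beta_a=\mathbf 1_{S_a}+O(\delta)$. In particular, $\xi_a(\beta_a)$ is within $1/4$ of the integer $b_a=\xi_a(\mathbf 1_{S_a})$.

*The variables $w_a$.* Up to a term independent of $b$, the derivative in $w_{a,b}$ is $\eta_2(b-\xi_a(\beta_a))^2-\eta_3z_{a,b}$. For clean $a$, its value at any $b\ne b_a$ exceeds its value at $b_a$ by at least $\eta_2/2-2\eta_3=\eta_2/4$. Thus
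$$w_a=e_{b_a}+O(\delta)\quad\text{for clean }a.\tag{4}$$
At least $q/2$ indices are clean, so $\|w\|\ge\sqrt q/2\ge1$.

*The variable $z$.* Put $\psi=\eta_3w+2\varphi z\ge0$. Then $\|\psi\|\ge\eta_3$, and $\hat\psi=\psi/\|\psi\|$ belongs to $\mathcal Z$. Testing with $\hat\psi$ gives $\langle\hat\psi,z\rangle\ge1-\delta/\eta_3$. Since $\|z\|^2\le1+\delta$, it follows that $\|z-\hat\psi\|=O(\sqrt\delta)$. Therefore
$$\eta_3w=(\|\psi\|-2\varphi)\,z+O(\sqrt\delta).$$
As $w$ and $z$ are nonnegative, $z/\|z\|=w/\|w\|+O(\sqrt\delta)$. By claim 1 of Lemma 3, $u$ is within $1/q$ of the vector that equals $w/\|w\|$ on $Z$ and zero elsewhere.

*Decoding.* Let $x$ have correlation at least $n^{-1/4+\varepsilon}\ge q^{-1/2+\varepsilon}$ with $u$. Let $\zeta\in\mathbb R^N$ be the restriction of $x_+/\|x\|$ to $Z$. Then $\|\zeta\|\le1$ and $\langle\zeta,w\rangle\ge q^\varepsilon/4$. The indices that are not clean contribute at most $d$ to this product, and the errors in (4) contribute at most one. Hence, for $q$ large, one set $S$ among the $S_a$ satisfies
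$$\sum_{(a,b)\in\Gamma}\zeta_{a,b}\ \ge\ \frac{q^\varepsilon/4-d-1}{d}\ >\ \sqrt{d(1+\ln N)},\tag{5}$$
where $\Gamma=\{(a,\xi_a(\mathbf 1_S)):0\le a<q\}$.

Sort the entries as $\zeta_{(1)}\ge\dots\ge\zeta_{(N)}$, and let $L_k$ be the set of the first $k$ positions. If $|\Gamma\cap L_k|\le\sqrt{dk}$ for every $k$, then summation by parts and the Cauchy–Schwarz inequality bound the left side of (5) by
$$\sqrt d\sum_k\zeta_{(k)}(\sqrt k-\sqrt{k-1})\le\sqrt d\sum_k\frac{\zeta_{(k)}}{\sqrt k}\le\sqrt{d(1+\ln N)},$$
a contradiction. So $|\Gamma\cap L_k|>\sqrt{dk}$ for some $k$.

Reducing $b$ modulo $q$ maps $\Gamma$ bijectively onto the graph of $p_S$. Thus Theorem 2, applied to the image of each $L_k$, produces a list containing $p_S$. For each listed polynomial of the form $p_{S'}$ with $S'\neq\emptyset$, we search for a point of $Y_{S'}$ by linear programming. At least one search succeeds, which solves the problem of Theorem 1. ∎

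### 3.4 The exponents are optimal

**Proposition 1.** *Let $A$ have $n$ rows.*

1. *The vector $\mathbf 1$ has correlation at least $n^{-1/2}$ with $u$ for every critical pair $(u,v)$ of $\mathrm{PSV}(A)$.*
2. *If the problem of Theorem 4 with $\varepsilon=0$ is CLS-hard under many-one reductions, then* CLS = FP.

*Proof.* A nonnegative unit vector satisfies $\|u\|_1\ge1$, which is the first claim. It also satisfies $\|u\|_1\|u\|_\infty\ge1$, so one of $\mathbf 1,e_1,\dots,e_n$ has correlation at least $n^{-1/4}$ with $u$. Given a many-one reduction from a problem in CLS, we try these $n+1$ answers and verify the resulting candidate solutions. ∎

## 4 Hardness of computing singular values of sign matrices

### 4.1 Reducing the entries

The following lemma simulates dyadic coefficients with auxiliary variables, as Deligkas, Fasoulakis and Ioannidis [7] do for box constraints. On the sphere these variables also enter the normalization, and we must keep track of the critical value.

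**Lemma 5.** *Let $B\in\mathbb Q^{d\times d}$ be symmetric, with entries in $(1,2]$ that are multiples of $2^{-\ell}$, $\ell\ge1$. Let $O(\cdot)$ hide fixed polynomials in $d,\ell$, and let $\kappa=2^{-L}$ be smaller than the inverse of a suitable such polynomial. In time polynomial in $d,\ell,L$, one can compute a symmetric integer matrix $A\preceq-I$ with entries $O(1)$, an integer $c$, and a rational $\tau>0$ with $\kappa^2/\tau=O(1)$, such that the following holds. Every Pareto singular value $\sigma$ of $A$ is less than $-c$, and some $y\in\Delta_d$ satisfies*
$$By\ge(\langle y,By\rangle-O(\kappa))\mathbf 1,\qquad\frac{\tau}{|\sigma+c|}=\langle y,By\rangle+O(\kappa).$$
*Moreover, $\tau/|\lambda^*(A)+c|=\min_{y\in\Delta_d}\langle y,By\rangle+O(\kappa)$.*

*Proof.* For $t\ge1$, let $H_t\succeq I$ be the tridiagonal matrix of order $t+1$ with diagonal $(4,5,\dots,5,4)$ and off-diagonal entries $-2$. Its inverse has entries $2^{-|s-s'|}/3$. A *link of length $t$* between variables $x_i$ and $x_j$, possibly equal, is the quadratic form
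$$\langle z,H_tz\rangle-6(x_iz_0+x_jz_t)+3x_i^2+3x_j^2$$
in new variables $z_0,\dots,z_t$. Its minimum over $z$ is $-6\cdot2^{-t}x_ix_j$.

Write $x=(x_0,y)$ with $y\in\mathbb R^d$. Starting from $6(\mathbf 1^\top y)^2$, add:

- a link of length $t$ between $y_i$ and $y_j$, $i<j$, for each term $2^{-t}$ in the binary expansion of $2-B_{ij}$;
- a link of length $t$ from $y_i$ to itself for each term $2^{-t}$ of $(2-B_{ii})/2$;
- a link of length $L$ between $x_0$ and each $y_i$.

The matrix of the resulting form and its Schur complement are
$$R=\begin{pmatrix}R_0&-F^\top\\-F&H\end{pmatrix},\qquad T=R_0-F^\top H^{-1}F=3\begin{pmatrix}0&-\kappa\mathbf 1^\top\\-\kappa\mathbf 1&B\end{pmatrix},$$
where $F\ge0$ and $\|R\|=O(1)$. Let $A=R-cI$ with an integer $c=O(1)$ such that $c\ge\|R\|+1$. By Lemma 1, a critical triple gives $0\le u\perp Ru-\lambda u\ge0$, where $u=(x,z)$ and $\lambda=\sigma+c$.

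Suppose that $y=0$. The positive off-diagonal entries of $R$ all lie in the $y$ block. Hence a zero coordinate of $u$ forces every coordinate joined to it by a negative entry to vanish. Every variable is connected to some $y_i$ through negative entries, so $u=0$, a contradiction. Thus $y\ne0$.

Let $e_0$ be the coordinate vector of $x_0$, and put $h=(e_0,H^{-1}Fe_0)\ge0$. Then $Rh=(Te_0,0)$, and $\langle h,Ru-\lambda u\rangle\ge0$ reads $\lambda\langle h,u\rangle\le-3\kappa\|y\|_1$. So $\lambda<0$.

The matrix $H-\lambda I$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. The complementarity conditions for $z$ therefore have the unique solution $z=(H-\lambda I)^{-1}Fx$. Substitution gives
$$0\le x\perp(T+|\lambda|W_\lambda)x\ge0,\qquad W_\lambda=I+F^\top H^{-1}(H-\lambda I)^{-1}F.\tag{6}$$
Here $W_\lambda\succeq I$, $\|W_\lambda\|=O(1)$ and $\|W_\lambda-W_0\|=O(|\lambda|)$.

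The orthogonality in (6) yields $3\|y\|_1^2+|\lambda|x_0^2\le6\kappa x_0\|y\|_1$. Thus $x_0>0$, and after rescaling to $x_0=1$ we have $\|y\|_1\le2\kappa$ and $|\lambda|\le3\kappa^2$. With $w=\langle e_0,W_0e_0\rangle\ge1$, system (6) becomes
$$0\le y\perp By-\kappa\mathbf 1+O(\kappa^2)\ge0,\qquad3\kappa\|y\|_1=|\lambda|(w+O(\kappa)).$$
Since $B_{ij}\le2$, the first relation gives $\|y\|_1\ge\kappa/3$. The first two estimates of the lemma follow for $y/\|y\|_1$, with $\tau=3\kappa^2/w$.

Finally, let $y^*$ attain $\mu=\min_{\Delta_d}\langle y,By\rangle$ and take $x=(1,\kappa y^*/\mu)$. The nonnegative vector $(x,H^{-1}Fx)$ has Rayleigh quotient $-3\kappa^2/(\mu(w+O(\kappa)))$ for $R$. Hence $\tau/|\lambda^*(A)+c|\le\mu+O(\kappa)$. The reverse inequality follows from the estimates already proved. ∎

**Lemma 6.** *Let $A\preceq-I$ be a symmetric integer matrix of order $n$. In time polynomial in $n$ and $\max|A_{ij}|$, one can compute an integer $\theta\ge1$ and a symmetric $\pm1$ matrix $\hat A$ such that every critical value of $\mathrm{PSV}(\hat A)$ is $\theta$ times a critical value of $\mathrm{PSV}(A)$. The same holds for values of local minimizers.*

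*Proof.* Take powers of two $K\ge\max|A_{ij}|$ and $q>(nK)^2$, and put $\theta=q^2/K$. For each integer $a$ with $|a|\le K$, fix $T_a\subseteq\mathbb F_q$ of size $q(K+a)/(2K)$. Index $\hat A$ by $[n]\times\mathbb F_q^2$. Its entry at $((i,x,y),(j,x',y'))$ is $1$ if $y+y'+xx'\in T_{A_{ij}}$, and $-1$ otherwise.

Each block is a signed sum of the $q$ incidence matrices $N_t$ of the relations $y+y'+xx'=t$. These have row sums $q$ and satisfy $N_t^2=qI+J-I_q\otimes J_q$, so they have norm at most $\sqrt q$ on $\mathbf 1^\perp$. Thus $\hat A$ acts as $\theta A$ on the space $\mathcal V$ of blockwise constant vectors, and has norm at most $nq^{3/2}<\theta$ on $\mathcal V^\perp$.

Let $(\sigma,u,v)$ be critical for $\hat A$. The projections $\bar u,\bar v$ on $\mathcal V$ are nonnegative and nonzero, and by symmetry we may assume $\|\bar u\|\le\|\bar v\|$. Then
$$\sigma\langle\bar u,\bar v\rangle\le\langle\hat Av,\bar v\rangle\le-\theta\|\bar v\|^2,$$
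so $\sigma\le-\theta$. Criticality now reads $|\sigma|u=(-\hat Av)_+$. The positive part is 1-Lipschitz and preserves $\mathcal V$, so
$$|\sigma|\,\|u-\bar u\|\le nq^{3/2}\|v-\bar v\|.$$
The same holds with $u$ and $v$ exchanged, whence $u,v\in\mathcal V$. Both claims follow, since the restriction of $\mathrm{PSV}(\hat A)$ to $\mathcal V$ is $\mathrm{PSV}(\theta A)$. ∎

### 4.2 Computing any Pareto singular value is CLS-hard

**Theorem 5.** *For symmetric matrices $A$ with entries $\pm1$:*

1. *given $k$ in unary, it is CLS-hard to find a number within $2^{-k}$ of some Pareto singular value of $A$;*
2. *it is NP-hard to find a number within $1$ of the value of some local minimizer of $\mathrm{PSV}(A)$.*

*Proof.* For the first claim, let $B,f,C$ be as in Section 2.1. We perturb $f$ so that the digits of a critical value spell out a KKT point. Put $\nu=1/(8C^2)$, $w=(\nu,\nu^2,\dots,\nu^d)$ and $g(y)=f(y)+\eta\langle w,y\rangle$, where $\eta$ is a small power of $1/2$. Here the constants in $O(\cdot)$ have polynomial bit size and depend only on $B$.

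For $2^j>2(C+2)$, the matrix
$$B'=\tfrac32J+2^{-j}\big(B+\eta(w\mathbf 1^\top+\mathbf 1w^\top)\big)$$
has dyadic entries in $(1,2)$. On $\Delta_d$ we have $\langle y,B'y\rangle=\frac32+2^{1-j}g(y)$, and $B'y-2^{-j}\nabla g(y)$ is a multiple of $\mathbf 1$. Apply Lemma 5 to $B'$, and then Lemma 6. If $L$ and $k$ are sufficiently large polynomials in the size of $B'$, any valid answer gives a number $\hat g$ such that, for some unknown $y\in\Delta_d$ and $\gamma=By+\eta w$,
$$|\hat g-g(y)|\le\eta^2,\qquad\sum_iy_i\big(\gamma_i-\min_l\gamma_l\big)\le\eta^4 .$$

On $S=\{i:y_i>\eta^2\}$, the entries of $\gamma$ are within $\eta^2$ of $\min_l\gamma_l$. By (C1) with $t=2\eta$, some $y^0\in Y_S$ satisfies $\|y-y^0\|=O(\eta)$.

Take any $y'\in Y_S$. The vector $y-y'$ sums to zero and is $O(\eta^2)$ outside $S$, while $\gamma+By'$ is constant on $S$ up to $\eta^2$. Hence $\langle\gamma+By',y-y'\rangle=O(\eta^2)$. The identity $f(y)-f(y')=\frac12\langle By+By',y-y'\rangle$ then gives
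$$g(y)=f(y')+\tfrac\eta2\langle w,y+y'\rangle+O(\eta^2).$$
The same identity shows that $f$ is constant on $Y_S$. Comparing $y'=y^0$ with a vertex $y'=y^1$ of $Y_S$, we get $\langle w,y^0-y^1\rangle=O(\eta)$. Therefore
$$\hat g=f(y^1)+\eta\sum_{i=1}^d\nu^iy^1_i+O(\eta^2).$$

Choose $\eta$, of polynomial bit size, so that the error is at most $\eta\nu^{d+1}$. Then $\hat g$ is within $2\nu<1/(2C^2)$ of $f(y^1)$, which we recover by (C2) and continued fractions. Next, for $i=1,\dots,d$, we subtract the known terms and divide by $\eta\nu^i$. The result is within $2\nu$ of $y^1_i$, which we recover in the same way. This yields the KKT point $y^1$.

For the second claim, consider a graph on $d$ vertices with adjacency matrix $G$ and independence number $\alpha$. Let $B=(3J+I+G)/2$. By the Motzkin–Straus theorem [15],
$$\min_{\Delta_d}\langle y,By\rangle=\frac32+\frac1{2\alpha}.$$
Let $A_0$ be the matrix of Lemma 5, with $\kappa$ a sufficiently small inverse polynomial in $d$. Then $|\lambda^*(A_0)+c|\ge\tau/3$ is at least inverse polynomial, so an inverse polynomial approximation of $\lambda^*(A_0)$ determines $\alpha$. Apply Lemma 2 with a polynomially large $p$, and then Lemma 6. A valid answer, divided by $(p+1)\theta$, is within $(\|A_0\|_F+1)/p$ of $\lambda^*(A_0)$, which suffices. ∎

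## 5 Approximating a critical triple is in CLS

We use the following special case of [8, Theorem 5.1].

**Theorem 6.** [8] *Let $F$ be a rational polynomial of degree at most four, $X$ a nonempty rational polytope, and $\delta>0$ a rational given in binary. Finding $x\in X$ such that $\langle\nabla F(x),x'-x\rangle\ge-\delta$ for all $x'\in X$ is in CLS.*

**Proposition 2.** *Given $A\in\mathbb Q^{m\times n}$ and $k$ in unary, finding a point within $2^{-k}$ of an exact critical triple of $\mathrm{PSV}(A)$ reduces to a problem in CLS.*

*Proof.* After rescaling $A$ and adjusting $k$, assume $\|A\|\le1$. Let $\ell=\max(m,n)$, and let $O(\cdot)$ hide polynomials in $\ell$. Apply Theorem 6, with $\delta<1/2$, to
$$F=\langle u,Av\rangle+4\ell^2(\|u\|^2-1)^2+4\ell^2(\|v\|^2-1)^2$$
over $u,v\ge0$ with $\|u\|_1,\|v\|_1\in[1/2,2\ell]$.

If $\|u\|_1\le3/4$, then $\langle\nabla_uF,u\rangle\le\|u\|(2\ell-7\ell^2\|u\|)\le-3/4$, and the test point $2u$ gives a contradiction. If $\|u\|_1\ge3\ell/2$, then $\|u\|\ge3/2$ and $\langle\nabla_uF,u\rangle>1$, and $u/2$ gives a contradiction. So $u+e_i/4$ and $3u/4$ are feasible. They give $\nabla_uF\ge-4\delta\mathbf 1$ and $\langle\nabla_uF,u\rangle\le4\delta$. The same holds for $v$.

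Normalize $u,v$ and set $\sigma=\langle u,Av\rangle$. Then $Av-\sigma u\ge-O(\delta)\mathbf 1$, and this vector is orthogonal to $u$. Hence $\min\{u_i,(Av-\sigma u)_i\}\le O(\sqrt\delta)$ for each $i$, and likewise for $v$. Thus $(\sigma,u,v)$ satisfies, up to $O(\sqrt\delta)$, a system $\mathcal S$ consisting of
$$u,v\ge0,\qquad Av-\sigma u\ge0,\qquad A^\top u-\sigma v\ge0,$$
and the reverse of one inequality in each complementary pair.

Let $\rho$ be a power of $1/2$, and take a closed cube of the grid $\rho\mathbb Z^{1+m+n}$ containing $(\sigma,u,v)$. Let $t^*\le O(\sqrt\delta)$ be the least $t\ge0$ such that $\mathcal S$, relaxed by $t$, has a solution in this cube. We claim that $t^*=0$ or $t^*\ge2^{-\mathrm{poly}}$, where the polynomial depends only on the size of $A$ and on $\log(1/\rho)$.

For fixed $(\sigma,t)$, the solutions $(u,v)$ form a polytope, which is nonempty exactly when it has a vertex. By Cramer's rule, this is a Boolean combination of sign conditions on polynomials in $(\sigma,t)$ of polynomial degree and coefficient size. Eliminating $\sigma$ gives univariate polynomials of polynomial degree and coefficient size, regardless of the number of conditions [4, Theorem 14.16]. A positive $t^*$ is a root of a nonzero one among them, so Cauchy's bound proves the claim.

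For a suitable $\delta$ of polynomial bit size, the cube therefore contains an exact solution $(\sigma',u',v')$ of $\mathcal S$. Complementarity gives $\sigma'\|u'\|^2=\sigma'\|v'\|^2$, so $\sigma'=0$ or $\|u'\|=\|v'\|$. In both cases, for small $\rho$, normalizing $u',v'$ gives a critical triple within $O(\rho)$ of $(\sigma,u,v)$. We choose $\rho$ accordingly and output a rational approximation of $(\sigma,u,v)$. ∎

**Corollary 1.** *The problems of Theorem 4 and of the first claim of Theorem 5 are CLS-complete.*

## 6 Hardness of critical angles

We follow the reduction of [3, Theorem 3 and Lemma 2]. Its rational version has at least quadratic dimension, which would weaken our exponents, so we use a smaller factorization.

**Corollary 2.** *Fix $\varepsilon\in(0,1/4)$, and consider $\mathrm{MA}(P,Q)$ for cones $P,Q\subseteq\mathbb R^{N}$, each generated by rational orthonormal vectors.*

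1. *Finding a vector with correlation at least $N^{-1/2+\varepsilon}$ with the left vector of some local minimizer is NP-hard.*
2. *Finding a vector with correlation at least $N^{-1/4+\varepsilon}$ with the left vector of some critical pair is CLS-hard.*
3. *Computing the cosine of some critical angle within $2^{-k}$, with $k$ in unary, is CLS-hard.*

*Proof.* Let $A\in\mathbb Q^{n\times n}$ have bit size $s$, and take an integer $c>\|A\|_F$. Compute a rational factorization $I-A^\top A/c^2=LDL^\top$ with $D$ positive diagonal. Write each diagonal entry as $a/b=ab/b^2$. Subtracting the largest possible square from an integer $M$ leaves at most $2\sqrt M$, so the greedy method writes $ab$ as a sum of $O(\log s)$ squares. Hence $I-A^\top A/c^2=W^\top W$ for a rational $W$ with $O(n\log s)$ rows.

The matrices $U=\binom I0$ and $V=\binom{A/c}W$ have orthonormal columns and $N=O(n\log s)$ rows, and $U^\top V=A/c$. Let $P=U\mathbb R^n_+$ and $Q=V\mathbb R^n_+$. The map $(u,v)\mapsto(Uu,Vv)$ identifies the critical pairs and local minimizers of $\mathrm{PSV}(A)$ with those of $\mathrm{MA}(P,Q)$, and divides values by $c$. The third claim follows from Theorem 5.

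If $x$ has positive correlation with $Uu$, then $U^\top x$ has at least the same correlation with $u$. In the proofs of Theorems 3 and 4, $s$ is polynomial in $n$, so $N=n^{1+o(1)}$. Applying these theorems with $\varepsilon/2$ gives the first two claims. ∎

## 7 Conclusion

The hardness of cone-constrained singular value problems persists when both global optimality and accuracy are abandoned. For instance, unless CLS = FP, no polynomial-time algorithm always returns a direction within $89^\circ$ of a left Pareto singular vector of a rational matrix.

Two questions remain open. Theorems 3 and 4 use entries with polynomially many bits, and we do not know whether the same exponents hold for sign matrices. Also, Proposition 1 limits many-one reductions but gives no algorithm with correlation $n^{-1/4}$, so the range between $n^{-1/2}$ and $n^{-1/4}$ is unsettled for arbitrary critical pairs.
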